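# Distributed Subgradient Projection over Directed Graphs with Private Constraints: The Right Angle Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Directed-Distributed Projected Subgradient (D-DPS) algorithm of Xi and Khan combines surplus consensus with projection onto a set that every agent knows. We ask when the inequalities describing a compact convex feasible set may instead be divided among the agents. We prove that D-DPS converges on every strongly connected network, for every division and every sufficiently small surplus gain, if and only if no two of the inequalities form an obtuse wedge. The rate is then $O(\ln k/\sqrt k)$. The sets that have such a description are the orthogonal products of non-obtuse simplices. A single obtuse pair yields an explicit network, with uniform weights, on which the algorithm has exponentially divergent trajectories for every positive gain.

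## I. Introduction

We study the minimization of a sum of convex functions over a directed network in which each agent knows one summand and only some of the constraints. D-DPS [1] handles directed communication through the surplus consensus of Cai and Ishii [2]. Its analyses [1], [3] assume that all agents project onto the same set. The iteration still makes sense when each agent projects onto its own set, and we ask for which constraints it remains correct. We first review what is known about private constraints.

**Balanced Graphs:** With doubly stochastic weights, the projected subgradient method accepts private compact convex sets of any shape, provided that they share an interior point [4], [5]. Projected consensus converges geometrically under a regularity condition that all polyhedra satisfy [6]. In these results, the angles between constraints affect only the speed.

**Unbalanced Graphs:** Private constraints have been handled by estimating the Perron vector [7], by an epigraph reformulation [8], and by modifying push-sum [9]. None of these methods uses a surplus or restricts the angles. Failure examples are known for other iterations, such as saddle-point dynamics on digraphs [10] and the uncorrected subgradient method on general graphs [11]. We know of no convergence or divergence theorem for D-DPS with private sets.

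The contribution of this paper is an exact criterion. For a compact feasible set, *D-DPS tolerates every division of the constraints on every network if and only if any two distinct outward unit normals have a nonpositive inner product* (Corollary 1). Thus the sides of a rectangle or an acute triangle may be divided freely, while those of an obtuse triangle or a hexagon may not. Each direction has its own difficulty: (i) projected consensus and small-gain surplus consensus are both stable, so divergence has to come from their interaction; (ii) projection errors are not small relative to the surplus feedback, so a convergence proof has to control their directions as well as their sizes. We control them through a least-element property of the projection multipliers.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal P_{\mathcal Y}$ for projection onto $\mathcal Y$. For $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, we put $(Ax)_i=\sum_j a_{ij}x_j$ and $|x|=\sum_i\|x_i\|$. Inequalities, minima and positive parts of vectors are coordinatewise.

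## II. Problem Formulation and Algorithm

Let $\mathcal H$ be a family, possibly infinite, of half-spaces $\{x\in\mathbb R^p:\langle u,x\rangle\le c\}$ with unit normals $u$. A *division* gives each of $n$ agents a subfamily, so that every member of $\mathcal H$ is given to someone. Let $\mathcal X_i$ be the intersection of the subfamily of agent $i$, which is $\mathbb R^p$ if that subfamily is empty. The agents solve

$$\text{P1:}\qquad \text{minimize } f(x)=\sum_{i=1}^n f_i(x)\quad\text{subject to } x\in\mathcal X=\bigcap_{i=1}^n\mathcal X_i .$$

Two half-spaces form an *obtuse pair* if their normals satisfy $0<\langle u_1,u_2\rangle<1$. Their intersection is then a wedge with an obtuse interior angle. We call $\mathcal H$ *non-obtuse* if it contains no obtuse pair.

**Assumption 1.** The graph is strongly connected and has all self-loops. The matrix $A$ is row-stochastic and $B$ is column-stochastic. The entries $a_{ij}$ and $b_{ij}$ are positive exactly when $j$ sends to $i$.

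A *network* is such a graph together with its weights. The weights are *uniform* if $a_{ij}=1/|\mathcal N_i^{\rm in}|$ and $b_{ij}=1/|\mathcal N_j^{\rm out}|$ on edges. We denote by $\pi$ and $v$ the positive probability vectors with $\pi^\top A=\pi^\top$ and $Bv=v$.

**Assumption 2.** Each $f_i:\mathbb R^p\to\mathbb R$ is convex with bounded subgradients, and P1 has a solution.

Both assumptions hold throughout, and $f^*$ denotes the optimal value.

### A. Algorithm: D-DPS with private sets

Fix a gain $\epsilon>0$ and bounded step-sizes $\alpha_k\ge0$. With $\nabla f_i^k$ a subgradient of $f_i$ at $x_i^k$, agent $i$ computes

$$\begin{aligned}
w_i^k&=(Ax^k)_i+\epsilon y_i^k-\alpha_k\nabla f_i^k,\qquad x_i^{k+1}=\mathcal P_{\mathcal X_i}[w_i^k],\\
y_i^{k+1}&=x_i^k-(Ax^k)_i+(By^k)_i-\epsilon y_i^k .
\end{aligned}\tag{1}$$

This is the algorithm of [1] with $\mathcal X_i$ in place of $\mathcal X$. We call $d_i^k=w_i^k-x_i^{k+1}$ the *residual*. Since $B$ is column-stochastic, the accumulation state $\bar z^k=\frac1n\sum_i(x_i^k+y_i^k)$ satisfies

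$$\bar z^{k+1}=\bar z^k-\frac1n\sum_i\big(d_i^k+\alpha_k\nabla f_i^k\big).\tag{2}$$

### B. Preliminaries

Here and in Section III, $\mathcal H$ is non-obtuse. Its distinct normals are at least $\sqrt2$ apart, so they are finitely many. Let them be the rows of a matrix $U$. Then $G=UU^\top$ has nonpositive off-diagonal entries, and

$$\mathcal X_i=\{x:Ux\le c_i\},\qquad \mathcal X=\{x:Ux\le\min_i c_i\},$$

where entries of $c_i$ may be $+\infty$. The letter $C$ denotes constants that depend only on $A$, $B$ and $U$.

The first assertion below is the classical least-element property of Cottle and Veinott [12]. The same sign condition underlies isotone projection cones [13].

**Lemma 1.** *Let $\mathcal Y=\{x:Ux\le c\}$ be nonempty. For each $w$, the set $\{\nu\ge0:w-U^\top\nu\in\mathcal Y\}$ has a least element $\mu_{\mathcal Y}(w)$, and $\mathcal P_{\mathcal Y}[w]=w-U^\top\mu_{\mathcal Y}(w)$. The map $\mu=\mu_{\mathcal X}$ has the following properties.*

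*(a) It is coordinatewise convex, vanishes on $\mathcal X$, and is $C$-Lipschitz.*

*(b) If $q=\mathcal P_{\mathcal X}[w]$ and $0\le r\le\mu(w)$, then $\mu(q+U^\top r)=r$. In particular, $\mathcal P_{\mathcal X}[q+U^\top r]=q$.*

*(c) For every $i$, $\ \mu(w)=\mu(\mathcal P_{\mathcal X_i}[w])+\mu_{\mathcal X_i}(w)$.*

*Proof.* The set equals $\{\nu\ge0:G\nu\ge Uw-c\}$. It is nonempty by the KKT conditions for projection, and the sign pattern of $G$ makes it closed under minima. A point minimizing the coordinate sum is therefore least. If that point had $\nu_l>0$ with constraint $l$ slack, decreasing $\nu_l$ slightly would preserve every constraint. So complementary slackness holds, and $w-U^\top\nu$ is the projection.

Convex combinations of feasible pairs $(w,\nu)$ are feasible, which gives convexity. For $\mathcal Y_0=\{x:Ux\le0\}$ we have $\mu(w+b)\le\mu(w)+\mu_{\mathcal Y_0}(b)$. The map $\mu_{\mathcal Y_0}$ is finite, convex and positively homogeneous, so its norm is at most $C\|b\|$. This proves (a).

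Let $0\le\nu\le\mu(w)$. Then $\mu(w)-\nu$ is feasible for $w-U^\top\nu$, and $\nu+\mu(w-U^\top\nu)$ is feasible for $w$. Hence $\mu(w-U^\top\nu)=\mu(w)-\nu$. For (b), take $\nu=\mu(w)-r$. For (c), take $\nu=\mu_{\mathcal X_i}(w)$, which is at most $\mu(w)$ because $\mathcal X\subseteq\mathcal X_i$. ∎

We measure the distance from feasible consensus by

$$E(x)=\min_{q\in\mathcal X}\Big(\sum_i\pi_i\|x_i-q\|^2\Big)^{1/2},\qquad D(x,y)=E(x)+|y|,$$

and write $E_k$, $D_k$ for their values at time $k$. The definitions give

$$\|x_i^k-\bar z^k\|+\operatorname{dist}(\bar z^k,\mathcal X)\le CD_k.\tag{3}$$

The next lemma is a form of the known contraction of projected consensus [6]. We include a proof because we need uniformity in the offsets $c_i$.

**Lemma 2.** *There is $\rho<1$, depending only on $A$ and $U$, such that $x_i^+=\mathcal P_{\mathcal X_i}[(Ax)_i]$ satisfies $E(x^+)\le\rho E(x)$.*

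*Proof.* Let $q$ attain $E(x)$. The projection inequality and the variance identity at $q$, averaged with weights $\pi_i$, give $E(x^+)^2\le E(x)^2-\Delta^2$, where

$$\Delta^2=\sum_i\pi_i\Big(\operatorname{dist}^2((Ax)_i,\mathcal X_i)+\sum_ja_{ij}\|x_j-(Ax)_i\|^2\Big).$$

By Assumption 1, every point $x_j$ and every set $\mathcal X_i$ is within distance $C\Delta$ of $x_1$. Hoffman's bound [14] states that $\operatorname{dist}(w,\{x:Ux\le c\})\le C\|(Uw-c)_+\|_\infty$ whenever the set is nonempty, with $C$ depending only on $U$. Thus $\operatorname{dist}(x_1,\mathcal X)\le C\Delta$, and so $E(x)\le C\Delta$. ∎

## III. Convergence Analysis

We first study the *free iteration*, in which $\alpha_k\equiv0$. After a short transient, each agent in effect moves a small fraction of the way toward $\bar z^k$ and then projects. By Lemma 1, the agents cannot together apply a constraint much more than one centralized projection of $\bar z^k$ would. This is analogous to the least action principle for sandpiles [15]. It implies that $D$ halves over a window of length $O(1/\epsilon)$. We then restore the subgradients.

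Fix $\tau\ge1$, let $\epsilon\le1/(2n)$, and put

$$\theta_i=\epsilon nv_i,\quad \theta=\sum_i\pi_i\theta_i,\quad k_0=\lceil\epsilon^{-1/2}\rceil,\quad K=k_0+\lceil\tau/\theta\rceil,\quad \bar x^k=\sum_i\pi_ix_i^k .$$

A state with $D_0=0$ is fixed by the free iteration. Otherwise we scale the states and offsets so that $D_0=1$. In the analysis of the free iteration, constants in $O(\cdot)$ depend only on $A,B,U$ and $\tau$. **The constants $C$ do not depend on $\tau$.**

**Lemma 3.** *The free iteration satisfies $D_k\le C\exp(C\epsilon k)$ for all $k$. For $k_0\le k\le K$,*

$$E_k=O(\epsilon),\qquad y_i^k=nv_i(\bar z^k-\bar x^k)+O(\epsilon),\tag{4}$$

$$w_i^k=(1-\theta_i)(Ax^k)_i+\theta_i\bar z^k+O(\epsilon^2).\tag{5}$$

*Proof.* Lemma 2 and (1) give

$$E_{k+1}\le\rho E_k+\epsilon|y^k|,\qquad |y^{k+1}|\le(1+\epsilon)|y^k|+C_1E_k,$$

with $C_1$ depending only on $A$. So $|y^k|+C_1E_k/(1-\rho)$ grows by a factor of at most $1+C\epsilon$ per step. This proves the first claim, and it gives $E_k\le\rho^k+O(\epsilon)$ for $k\le K$.

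It follows that $y^{k+1}-By^k=O(\rho^k+\epsilon)$. Since $B^k\to v\mathbf 1^\top$ geometrically, $y_i^k=v_i\sum_jy_j^k+O(\rho_1^k+\epsilon)$ for some fixed $\rho_1<1$. For $k\ge k_0$ the geometric terms are $O(\epsilon)$. All $x_j^k$ are then within $O(\epsilon)$ of $\bar x^k$, so $\sum_jy_j^k=n(\bar z^k-\bar x^k)+O(\epsilon)$. This gives (4), and substitution in (1) gives (5). ∎

### A. Accumulation of the residuals

Put $\nu_i^k=\mu_{\mathcal X_i}(w_i^k)$, so that $d_i^k=U^\top\nu_i^k$. Define

$$\Lambda^k=\frac1n\sum_{j=k_0}^{k-1}\sum_i\nu_i^j,\qquad q=\mathcal P_{\mathcal X}[\bar z^{k_0}],\qquad \mu^*=\mu(\bar z^{k_0}).$$

Since $D_{k_0}\le C$, (3) gives $\|\mu^*\|\le C$ and $\|x_i^{k_0}-q\|\le C$. By (2),

$$\bar z^k=q+U^\top(\mu^*-\Lambda^k).\tag{6}$$

The vectors $r^k=(\mu^*-\Lambda^k)_+$ are nonincreasing in $k$ and lie between $0$ and $\mu^*$.

**Lemma 4.** *For $k_0\le k\le K$, the free iteration satisfies*

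$$\Lambda^k\le\mu^*+O(\epsilon),\qquad \bar z^k=q+U^\top r^k+O(\epsilon).$$

*Proof.* Lemma 1(a),(c), equation (5) and $\mu\ge0$ yield

$$\mu(x_i^{k+1})+\nu_i^k=\mu(w_i^k)\le\sum_ja_{ij}\mu(x_j^k)+\theta_i\mu(\bar z^k)+O(\epsilon^2).$$

By (3) and (4), $\mu(\bar z^k)=O(1)$ and $\mu(x_j^k)=O(\epsilon)$, so $\nu_i^k=O(\epsilon)$. Average the inequality with weights $\pi_i$ and sum over time. The terms $\sum_i\pi_i\mu(x_i^k)$ telescope. Thus, for $k_0\le k_1\le k\le K$,

$$\Lambda^k-\Lambda^{k_1}\le C\theta\sum_{j=k_1}^{k-1}\mu(\bar z^j)+O(\epsilon).\tag{7}$$

Let $o^k=(\Lambda^k-\mu^*)_+$ be the overshoot. By (6) and Lemma 1(a),(b), each coordinate $l$ satisfies

$$\mu_l(\bar z^j)\le r_l^j+C\|o^j\|_\infty .$$

Suppose that $o_l^k>0$, and let $k_1$ be the first time at which this coordinate is positive. Then $o_l^{k_1}=O(\epsilon)$, and $r_l^j=0$ for all $j\ge k_1$. Coordinate $l$ of (7), maximized over such $l$, therefore gives

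$$\|o^k\|_\infty\le O(\epsilon)+C\theta\sum_{j=k_0}^{k-1}\|o^j\|_\infty .$$

Since $\theta(K-k_0)\le\tau+1$, Gronwall's inequality shows that $o^k=O(\epsilon)$. Both claims follow. ∎

### B. Consensus in Estimates

**Lemma 5.** *There is $\epsilon_0>0$, depending only on $A,B,U$, with the following property. For each $\epsilon\in(0,\epsilon_0)$ there are $\gamma\in(0,1)$ and $\Gamma$, the latter depending also on the subgradient bound, such that every trajectory of (1) satisfies*

$$D_k\le\Gamma\Big(\gamma^kD_0+\sum_{j<k}\gamma^{k-j}\alpha_j\Big).\tag{8}$$

*Proof.* We first show that $D_K\le1/2$ for the free iteration with $D_0=1$.

Let $V_k=\sum_i\pi_i\|x_i^k-q\|^2$ for $k_0\le k\le K$. By (3) and Lemma 4, $x_i^k-q=O(1)$. Since $q\in\mathcal X_i$, equations (4) and (5) give

$$V_{k+1}\le\sum_i\pi_i\|w_i^k-q\|^2\le V_k+2\theta\langle\bar x^k-q,\bar z^k-\bar x^k\rangle+O(\epsilon^2).$$

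By Lemma 1(b), $U^\top r^k$ is normal to $\mathcal X$ at $q$. Also $\bar x^k$ is within $O(\epsilon)$ of $\mathcal X$. So Lemma 4 gives $\langle\bar x^k-q,\bar z^k-q\rangle\le O(\epsilon)$. As $\|\bar x^k-q\|^2=V_k+O(\epsilon^2)$, we obtain $V_{k+1}\le(1-2\theta)V_k+O(\epsilon^2)$. Hence

$$\|\bar x^k-q\|\le C\exp(-\theta(k-k_0))+O(\sqrt\epsilon).\tag{9}$$

Next we bound $r^K$. By (1) and (4),

$$\bar x^{k+1}-\bar x^k=\theta(\bar z^k-\bar x^k)-U^\top\sum_i\pi_i\nu_i^k+O(\epsilon^2).$$

Summing over $k_0\le k<K$ and using Lemma 4,

$$\theta\sum_kU^\top r^k=\bar x^K-\bar x^{k_0}+\theta\sum_k(\bar x^k-q)+U^\top\sum_k\sum_i\pi_i\nu_i^k+O(\epsilon).$$

The double sum lies between $0$ and $n\Lambda^K$. By (9) and Lemma 4, the right side has norm at most $C+O(\sqrt\epsilon)$. The mean $\bar r$ of $r^{k_0},\dots,r^{K-1}$ therefore satisfies $\|U^\top\bar r\|\le C/\tau+O(\sqrt\epsilon)$. Monotonicity of $r^k$ and Lemma 1(b) give

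$$0\le r^K\le\bar r=\mu(q+U^\top\bar r),$$

so $\|r^K\|\le C/\tau+O(\sqrt\epsilon)$ by Lemma 1(a). Combining this with (4), (9) and Lemma 4,

$$D_K=n\|\bar z^K-\bar x^K\|+O(\epsilon)\le C/\tau+O(\sqrt\epsilon).$$

Choose $\tau$ so that the first term is at most $1/4$. Then choose $\epsilon_0$ so that the second is too.

Now fix $\epsilon<\epsilon_0$. By scaling, $K$ free steps halve $D$ from any state. The free step and $D$ are Lipschitz, and a step of (1) differs from a free step by at most a constant times $\alpha_k$. Hence, for some $\Gamma'$,

$$D_{k+K}\le\tfrac12D_k+\Gamma'\sum_{j=k}^{k+K-1}\alpha_j .$$

By Lemma 3, the analogous bound for fewer than $K$ steps holds with a constant in place of $\frac12$. Iterating gives (8) with $\gamma=2^{-1/K}$. ∎

### C. Optimality Convergence

**Theorem 1.** *Let $\mathcal H$ be non-obtuse, $0<\epsilon<\epsilon_0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. For every division and every initial state, all $x_i^k$ converge to one solution of P1, and $y_i^k\to0$.*

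*Proof.* Let $q^k=\mathcal P_{\mathcal X}[\bar z^k]$ and $\Delta_k=D_k+\alpha_k$. Constants $C'$ may depend on $\epsilon$ and the subgradient bound. By (8) and Young's convolution inequality,

$$\sum_{j\le k}\Delta_j^2\le C'\Big(D_0^2+\sum_{j\le k}\alpha_j^2\Big).\tag{10}$$

By (3), the points $x_i^k$, $w_i^k$ and $q^k$ are within $C'\Delta_k$ of $\bar z^k$. So $\|d_i^k\|\le\|w_i^k-q^k\|\le C'\Delta_k$. For any solution $x^*$, the projection inequality $\langle d_i^k,w_i^k-x^*\rangle\ge0$ and convexity of $f_i$ give

$$\langle d_i^k,\bar z^k-x^*\rangle\ge-C'\Delta_k^2,\qquad \langle\nabla f_i^k,\bar z^k-x^*\rangle\ge f_i(q^k)-f_i(x^*)-C'\Delta_k .$$

Expanding the square in (2), we obtain

$$\|\bar z^{k+1}-x^*\|^2\le\|\bar z^k-x^*\|^2-\frac{2\alpha_k}{n}\big(f(q^k)-f^*\big)+C'\Delta_k^2.\tag{11}$$

Here $f(q^k)\ge f^*$ and $\sum_k\Delta_k^2<\infty$. So $\|\bar z^k-x^*\|$ converges for every solution $x^*$, and $\liminf f(q^k)=f^*$. Since $\bar z^k-q^k\to0$, some cluster point of $\bar z^k$ is a solution. Taking it as $x^*$ shows that it is the limit. The theorem follows from (3) and $D_k\to0$. ∎

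### D. Convergence Rate

Inequalities (8), (10) and (11) do not require square-summable steps. For $\alpha_k=1/\sqrt{k+1}$, using (3) with (8), and summing (11), we get

$$\max_i\|x_i^k-q^k\|=O\Big(\frac1{\sqrt k}\Big),\qquad \min_{j\le k}f(q^j)-f^*=O\Big(\frac{\ln k}{\sqrt k}\Big).$$

This is the order stated in [1] for a commonly known set.

## IV. Divergence Analysis

Now let $H_1,H_2\in\mathcal H$ be an obtuse pair with normals $u_1,u_2$. Assume that $\langle u_1,\cdot\rangle$ and $\langle u_2,\cdot\rangle$ are bounded on $\mathcal X$, as they are when $\mathcal X$ is compact.

Write $\kappa=\langle u_1,u_2\rangle=\cos2\varphi$ with $0<\varphi<\pi/4$, and $\sigma=\sin\varphi$. Choose an orthonormal basis $h,e$ of the plane spanned by $u_1,u_2$ such that

$$u_1=-\sigma h+\cos\varphi\,e,\qquad u_2=\sigma h+\cos\varphi\,e .$$

The boundary directions are $t_1=\cos\varphi\,h+\sigma e$ and $t_2=\cos\varphi\,h-\sigma e$. They satisfy $\langle t_1,t_2\rangle=\kappa$ and $\langle t_1,u_2\rangle=\sin2\varphi$.

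The construction rests on a reversal of sign. With both boundaries through the origin, projecting $e$ onto $H_1$ and then onto $H_2$ gives $\sigma\kappa t_2$, whose $e$-component is negative. When agents that know $\mathcal X$ reject this point, the surplus increases in the direction $e$. With enough such agents, the increase exceeds all losses.

### A. The network

Put

$$m=\lceil4/\kappa\rceil,\qquad N=\Big\lfloor\frac{3(4m+7)}{\kappa\sigma^2}\Big\rfloor+1,\qquad \beta=\frac1{m+1},\qquad\delta=\frac1{N+1}.$$

Note that $\beta<\kappa/4$ and $\delta<1/4$. The network has self-loops, uniform weights, and five groups of agents.

| Group | Size | Private set | Sends to every agent of |
|---|---|---|---|
| $R_1$ | $1$ | $H_1$ | $S_1$ |
| $S_1$ | $m$ | $H_2$ | $Z$ |
| $R_2$ | $1$ | $H_2$ | $S_2$ |
| $S_2$ | $m$ | $H_1$ | $Z$ |
| $Z$ | $N$ | $\mathcal X$ | $R_1\cup R_2$ |

Let $\Phi$ be the free step in the plane, with both half-planes translated to have their boundaries through the origin and with $\mathcal X$ replaced by $\{0\}$. It is Lipschitz and positively homogeneous. The planar component $\zeta^k$ of any trajectory $(x^k,y^k)$ of (1) satisfies

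$$\zeta^{k+1}=\Phi(\zeta^k)+g^k,\qquad\|g^k\|\le M,\tag{12}$$

with $M$ independent of the trajectory. Indeed, translating a half-space changes its projection by a bounded amount, the planar component of $\mathcal X$ is bounded, and so is $\alpha_k\nabla f_i^k$.

Let $T$ be the linear map obtained from $\Phi$ by replacing each half-plane with its boundary line. Then $\Phi=T$ on the open cone $\Omega$ of states for which $w_i$ lies strictly outside the half-plane of $i$ for every $i\notin Z$.

Let $J$ be the reflection $h\mapsto-h$, $e\mapsto e$. Both $\Phi$ and $T$ commute with the *mirror symmetry*, which applies $J$ to every vector and exchanges $(R_1,S_1)$ with $(R_2,S_2)$.

### B. An unstable mode

**Lemma 6.** *For every $\epsilon>0$, $T$ has a real eigenvalue $\lambda>1$ with an eigenvector $\omega\in\Omega$ whose component $x_{R_1}$ is nonzero.*

*Proof.* Consider mirror-symmetric states that are constant on each group, with

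$$(x,y)_{R_1}=(\xi t_1,y_R),\qquad (x,y)_{S_1}=(\eta t_2,y_S),\qquad (x,y)_Z=(0,3e/N).$$

Apart from the equation for $y_Z$, the eigenvector equations are

$$\begin{aligned}
(\lambda-\delta)\xi&=\epsilon\langle y_R,t_1\rangle, & (\lambda+\epsilon-\beta)y_R&=(1-\delta)\xi t_1+e,\\
(\lambda-\tfrac12)\eta&=\tfrac12\kappa\xi+\epsilon\langle y_S,t_2\rangle, & (\lambda+\epsilon-\delta)y_S&=\tfrac12(\eta t_2-\xi t_1)+\beta y_R .
\end{aligned}$$

For each $\lambda\ge1$ they have a unique solution $\omega(\lambda)$, with

$$\xi=\frac{\epsilon\sigma}{(\lambda-\delta)(\lambda-\beta)+\epsilon(\lambda-1)},\qquad 
\eta=\frac{\frac12(\lambda-\delta)\kappa\xi+\epsilon\beta\langle y_R,t_2\rangle}{(\lambda-\frac12)(\lambda-\delta)+\epsilon(\lambda-1)} .$$

Thus $\xi>0$, and $y_R$ is a positive combination of $t_1$ and $e$. Moreover,

$$\langle w_{R_1},u_1\rangle=\frac{\epsilon\cos\varphi}{\lambda+\epsilon-\beta},\qquad
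\langle w_{S_1},u_2\rangle=\frac{\frac12(\lambda-\delta)\xi\sin2\varphi+\epsilon\beta\langle y_R,u_2\rangle}{\lambda+\epsilon-\delta}.\tag{13}$$

Both are positive, so $\omega(\lambda)\in\Omega$.

The vector $T\omega(\lambda)-\lambda\omega(\lambda)$ vanishes except in the components $y_i$ with $i\in Z$. By symmetry, each of these equals $F(\lambda)e$ for a continuous real function $F$. As $\lambda\to\infty$, $\omega(\lambda)$ stays bounded, so $F(\lambda)\to-\infty$. It remains to show that $F(1)>0$.

Let $\lambda=1$. The conservation law (2) gives $NF(1)=-\sum_i\langle d_i,e\rangle$. We have

$$\epsilon\sigma\le\xi\le2\epsilon,\qquad \|y_R\|\le\frac{1+2\epsilon}{3/4+\epsilon}\le2 .$$

By (13), each of the $2m+2$ residuals outside $Z$ has norm at most $2\epsilon$. Since $\langle y_R,t_1+t_2\rangle\ge0$, we have $\epsilon\langle y_R,t_2\rangle\ge-(1-\delta)\xi$. Together with $\beta<\kappa/4$, this gives $\eta\ge\kappa\xi/2\ge\epsilon\kappa\sigma/2$. For $i\in Z$,

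$$\langle d_i,e\rangle=\frac{3\epsilon}N-\frac{2m}{2m+1}\sigma\eta\le\frac{3\epsilon}N-\frac{\epsilon\kappa\sigma^2}3 .$$

Hence $\sum_i\langle d_i,e\rangle\le\epsilon(4m+7-N\kappa\sigma^2/3)<0$, as required. ∎

For small gains, this mode attracts an open set of states, which can be reached from consensus with zero surplus. Let $x^\circ=(-e,\dots,-e)$ and, as before, $k_0=\lceil\epsilon^{-1/2}\rceil$.

**Lemma 7.** *For each sufficiently small $\epsilon>0$ there is an open cone $\mathcal K$, not containing $0$, such that:*

*(a) if a solution of (12) visits $\mathcal K$ at a point of sufficiently large norm, then $\|x_{R_1}^k\|$ grows exponentially;*

*(b) $\Phi^{k_0}(x^\circ,0)\in\mathcal K$.*

*Proof.* Constants $C$ now depend only on $\varphi$. Use coordinates $(\chi,y)$ with $x=\epsilon\chi$. In these coordinates $\Omega$ does not depend on $\epsilon$, and $T$ becomes

$$T_\epsilon=\begin{bmatrix}QA&Q\\ \epsilon(I-A)&B-\epsilon I\end{bmatrix},$$

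where $Q$ applies each agent's linear projection. Let $\bar A$ be $A$ with the rows in $Z$ set to zero. By strong connectivity its spectral radius is below one, and hence so is that of $QA$.

It follows that $T_0$ has the eigenvalue $1$ with multiplicity two, and all its other eigenvalues lie in the open unit disc. For each $s$ in the plane there is a fixed vector $\omega_s$ with $y_i=v_is$. Write $v_R,v_S,v_Z$ for the values of $v_i$ on the groups. At $\omega_s$ we have $\chi_{R_1}=\xi t_1$ and $\chi_{S_1}=\eta t_2$, where

$$\xi=\frac{v_R\langle s,t_1\rangle}{1-\delta},\qquad \eta=\kappa\xi+2v_S\langle s,t_2\rangle .$$

The scaled residuals $\tilde d=(I-Q)(A\chi+y)$ satisfy

$$\tilde d_{R_1}=v_R\langle s,u_1\rangle u_1,\qquad \tilde d_{S_1}=\big(\tfrac12\xi\sin2\varphi+v_S\langle s,u_2\rangle\big)u_2 .$$

Under the mirror symmetry, $\omega_e$ is even and $\omega_h$ is odd. For $s=e$ both coefficients above are positive, so $\omega_e\in\Omega$. For $s=h$ we have $\xi,\eta>0$ and $\tilde d_Z=(\frac{2m}{2m+1}\eta\cos\varphi+v_Z)h$, so every $\tilde d_i$ has a positive $h$-component.

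The eigenvalue $1$ is simple on each of the even and odd subspaces. It therefore continues to real eigenvalues $\lambda_e(\epsilon)$ and $\lambda_h(\epsilon)$ of $T_\epsilon$, with continuous eigenvectors and spectral projections. Applying (2) to the odd eigenvector gives

$$\lim_{\epsilon\to0}\frac{\lambda_h(\epsilon)-1}{\epsilon}=-\sum_i\langle\tilde d_i(\omega_h),h\rangle<0 .$$

For small $\epsilon$, all eigenvalues other than $\lambda_e(\epsilon)$ thus lie in the open unit disc. By Lemma 6, $\lambda_e(\epsilon)=\lambda>1$.

Write each state as $a\,\omega_e(\epsilon)+b$, with $b$ in the complementary invariant subspace. On that subspace, all eigenvalues except $\lambda_h(\epsilon)\in(0,1)$ stay uniformly away from the unit circle. So there are $C_0\ge1$ and $\vartheta>0$, independent of small $\epsilon$, such that $\|T_\epsilon^kb\|\le C_0\|b\|$ for all $k$, and such that the state lies in $\Omega$ whenever $a>0$ and $\|b\|\le\vartheta a$. Define

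$$\mathcal K=\{a\,\omega_e(\epsilon)+b:\ \|b\|<\vartheta a/(4C_0)\}.$$

(a) Count time from the visit, and let $M'$ bound both components of $g^k$ in these coordinates. As long as the previous states lie in $\Omega$,

$$a_k\ge\lambda^k\Big(a_0-\frac{M'}{\lambda-1}\Big),\qquad \|b_k\|\le\frac{\vartheta a_0}4+C_0M'k .$$

If $a_0$ is large, then $a_k\ge\lambda^ka_0/2$ and $\|b_k\|\le\vartheta a_k$. By induction the trajectory never leaves $\Omega$. The $\chi_{R_1}$-component of $\omega_e(\epsilon)$ is nonzero, which proves (a).

(b) Let $(\hat x^k,\hat y^k)$ be the trajectory of $\Phi$ from $(x^\circ,0)$ with $\epsilon=0$, in the original coordinates. Each $\hat x_i^k$ is a nonpositive multiple of $e$. So the half-plane constraints are inactive, and $\hat x^k=\bar A^kx^\circ\to0$ geometrically. Hence $\hat y_i^k\to s^*v_ie$, where

$$s^*e=\sum_{k\ge0}\sum_i\big((I-A)\hat x^k\big)_i .$$

For $i\notin Z$, the sum over $k$ telescopes to $-e$. For $i\in Z$, every term is a nonnegative multiple of $e$, and the term $k=1$ is $\frac{2m}{2m+1}e$. Thus $s^*\ge2N/3-2m-2>0$.

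Now let $(x^k,y^k)$ be the trajectory of $\Phi$ from the same state with $\epsilon>0$, and put $Y=\max_{k\le k_0}|y^k|$. Nonexpansiveness and the decay of $\bar A^k$ give $|x^k-\hat x^k|\le C\epsilon Y$ for $k\le k_0$, and then $|y^k-\hat y^k|\le C\epsilon k_0Y$. As $\epsilon\to0$, $Y$ therefore stays bounded, and $y_i^k\to s^*v_ie$ uniformly for $k_0/2\le k\le k_0$.

Let $\chi^*$ be the $\chi$-part of $s^*\omega_e$. Because $\omega_e\in\Omega$, it is fixed by the nonlinear $\chi$-update with input $y_i=s^*v_ie$. The same contraction gives, for a fixed $\rho_2<1$,

$$|\chi^{k_0}-\chi^*|\le C\rho_2^{k_0/2}/\epsilon+o(1)\to0 .$$

So $(\chi^{k_0},y^{k_0})\to s^*\omega_e$, and this state lies in $\mathcal K$ for small $\epsilon$. ∎

### C. Divergence of the estimates

**Theorem 2.** *On the network of Section IV-A, for any bounded step-sizes, $\operatorname{dist}(x_{R_1}^k,\mathcal X)$ grows exponentially in each of the following cases.*

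*(a) The gain is below a threshold depending only on $\varphi$, the $f_i$ are arbitrary, $y^0=0$, and $x^0$ lies in a certain open set that contains a state with $x_1^0=\dots=x_n^0$.*

*(b) The gain $\epsilon>0$ is arbitrary, the $f_i$ are differentiable, and the initial state is suitably chosen.*

*Proof.* The planar component of $\mathcal X$ is bounded, so it suffices to prove exponential growth of the planar component of $x_{R_1}^k$.

(a) By Lemma 7(b), there is a compact neighborhood $\mathcal O$ of $x^\circ$ whose planar components are mapped into $\mathcal K$ by $\Phi^{k_0}(\cdot,0)$. Start (1) from $(ax,0)$ with $x\in\mathcal O$, and let $x'$ be the planar component of $x$. Since $\Phi$ is Lipschitz and homogeneous, (12) gives $\zeta^{k_0}=a\Phi^{k_0}(x',0)+O(1)$ as $a\to\infty$. For large $a$, Lemma 7(a) applies throughout $a\mathcal O$.

(b) We use the Lyapunov–Perron construction. Take $\lambda,\omega$ from Lemma 6, and choose $\gamma\in(1,\lambda)$ that is not the modulus of an eigenvalue of $T$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\gamma$. Negative powers of $T$ are taken on the range of $\Pi_+$.

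For $b$ in that range, start (1) from $a\omega+b$, and let $g^k(b)$ be the resulting perturbations in (12). They are continuous in $b$, because differentiable convex functions have continuous gradients. The map

$$b\mapsto-\sum_{j\ge0}T^{-1-j}\Pi_+g^j(b)$$

is continuous and bounded, so it has a fixed point $b$ by Brouwer's theorem. For this $b$, put

$$\tilde\zeta^k=a\lambda^k\omega+\sum_{j<k}T^{k-1-j}\Pi_-g^j-\sum_{j\ge k}T^{k-1-j}\Pi_+g^j .$$

Then $\tilde\zeta^0=a\omega+b$ and $\tilde\zeta^{k+1}=T\tilde\zeta^k+g^k$. Also $\tilde\zeta^k=a\lambda^k\omega+O(\gamma^k)$, with a constant independent of $a$. For large $a$, every $\tilde\zeta^k$ therefore lies in $\Omega$, where $T=\Phi$. By (12) and induction, $\zeta^k=\tilde\zeta^k$. ∎

## V. The Criterion and Examples

**Corollary 1.** *Let $\mathcal X=\bigcap\mathcal H$ be nonempty and compact. The following are equivalent.*

*(a) $\mathcal H$ is non-obtuse.*

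*(b) On every network and for all sufficiently small $\epsilon$, D-DPS converges to a solution of P1 for every division, objective and initial state, with step-sizes as in Theorem 1.*

*(c) For every network and division, there is some $\epsilon>0$ for which the estimates remain bounded from every initial state when all $f_i\equiv0$.*

*A nonempty compact convex set has such a description if and only if it is an orthogonal product of simplices without obtuse dihedral angles, where points are allowed as factors.*

*Proof.* Theorem 1 gives (a)⇒(b), the implication (b)⇒(c) is immediate, and Theorem 2(b) gives (c)⇒(a).

The last assertion is Coxeter's classification [16], whose argument we recall. Split the normals into the connected classes of the relation of non-orthogonality. Then $\mathcal X$ is the orthogonal product of its factors in the spans of these classes. Each class has a positive semidefinite Gram matrix $I-W$ with $W\ge0$ irreducible. By the Perron–Frobenius theorem, its kernel has dimension at most one. A class spanning $r$ dimensions thus has at most $r+1$ normals, so its bounded factor is a simplex or a point. Conversely, describe such a product by its facet normals within its affine hull, together with both signs of an orthonormal basis of the remaining directions. This description is non-obtuse. ∎

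**Constraints that may be divided.** Theorem 1 covers private boxes with arbitrary bounds, the chain $0\le x_{(1)}\le\dots\le x_{(p)}\le1$ on the coordinates of $x$, and the simplex $\{x\ge0,\ \mathbf 1^\top x\le1\}$. It requires neither boundedness nor an interior point.

**Constraints that may not.** For $p\ge2$, a box together with a budget constraint $\mathbf 1^\top x\le c$ contains an obtuse pair, even if the budget is redundant. So does every polygon other than a rectangle or a non-obtuse triangle. For the regular hexagon, Section IV-A gives $m=8$ and $N=937$. We have not tried to minimize these sizes.

**Linear equations.** Take two equations in $\mathbb R^2$ whose lines are neither parallel nor perpendicular, and orient their normals so that $\kappa>0$. Use the network of Section IV-A with the lines in place of $H_1,H_2$, and let $f_i\equiv0$. With the solution as origin, the iteration is exactly $T$. A left eigenvector of $T$ for $\lambda$ has a nonzero $x$-part, since otherwise $B$ would have the eigenvalue $\lambda+\epsilon>1$. So for *every* $\epsilon>0$, the state diverges from $y^0=0$ and *almost every* $x^0$, although every agent in $Z$ knows the solution.

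## VI. Conclusions

For compact feasible sets, the right angle is the exact threshold for dividing constraints in D-DPS. Without obtuse pairs, the local projections cannot substantially overshoot a centralized one, and the algorithm converges on every network. With one obtuse pair, there is a network on which no choice of gain gives global convergence. General private constraints therefore call for a different correction of the imbalance, such as those of [7]–[9].

Our threshold $\epsilon_0$ is not explicit. The divergent examples use unbounded private sets and, in general, start at a distance from $\mathcal X$ that depends on $\epsilon$. We leave open the unbounded feasible sets for which obtuse pairs exist but none has both constraint functions bounded on $\mathcal X$.
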